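# SECOND ORDER ASYMPTOTIC DEVELOPMENTS FOR CONVEX REGULARIZERS: A DENSITY THEOREM AND ITS OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mentagui developed the Legendre-Fenchel transform $(f+\epsilon g_1+\dots+\epsilon^mg_m)^*(y)$ with a remainder $o(\epsilon)$. We determine how far this remainder can be improved by a choice of the linear form $y$. In any normed space, if $f$ is bounded below with bounded domain and the $g_i$ are convex and Lipschitz, then $t\mapsto(f+\sum t_ig_i)^*(y)$ has a second order development at $t=0$ for a dense set of $y$. A version for nonnegative parameters holds in locally convex spaces under Mentagui's hypotheses. On the other hand, given an infinite dimensional Banach space and any rate $o(\epsilon)$, we construct a convex $f$ with compact domain and a continuous seminorm $g$ whose first order remainder is at least this rate at almost every $y$, for all nondegenerate Gaussian measures at once. Along a sequence of parameters, the same bound holds for a residual set of $y$. In a Hilbert space $g$ may be the Tikhonov regularizer. The order two is optimal already on the real line.

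2020 *Mathematics Subject Classification:* 49K40, 49J50, 49J52, 46G05, 90C31.

*Key words:* Tikhonov regularization, variational asymptotic developments, conjugacy, variational principles, Gaussian null sets.

## 1. Introduction

An unstable minimization problem is commonly treated by adding small convex terms to its objective, and one then wants to know their effect on the optimal value. At first order the answer requires little more than compactness [2, 14]. For instance, let $f$ be proper and convex, let $f-y$ be weakly inf-compact with solution set $S(y)$, and let $g$ be convex, continuous and bounded below. By a theorem of Mentagui [14, Theorem 6.1],

$$R(\epsilon,y):=(f+\epsilon g)^*(y)-f^*(y)+\epsilon\min_{S(y)}g=o(\epsilon),\qquad\epsilon\to0^+.\tag{1.1}$$

That theorem also covers the schemes $f+\epsilon g_1+\dots+\epsilon^mg_m$, again with a remainder $o(\epsilon)$, and [14, Remark 3.4] shows that the obvious candidate for a second order term is wrong. One cannot expect more than (1.1) at a prescribed $y$. We ask what can be expected after an arbitrarily small change of $y$.

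Second order developments of optimal values are usually derived from second order growth conditions [4]. In finite dimension, Aleksandrov's theorem [1] applied to $f^*$ supplies them for almost every $y$. In infinite dimension, the Borwein-Preiss principle [6] gives quadratic upper estimates for $f^*$ on a dense set when the norm is sufficiently smooth. Second order differentiability of convex functions in this setting is studied by Borwein and Noll [5], and the density of points of such differentiability in the recent preprint of Wang [19].

This approach is tied to the geometry of the space. If $X=\ell_p$ with $2<p<\infty$ and $f=\frac1p\|\cdot\|_p^p$, then $f^*=\frac1q\|\cdot\|_q^q$ with $q<2$. For every $y$ and the unit vectors $e_n$,
$$f^*(y+te_n)+f^*(y-te_n)-2f^*(y)\to\tfrac2q|t|^q\qquad(n\to\infty),$$
so $f^*$ has a quadratic upper estimate at no point.

Our first result is that the regularized value has a second order development on a dense set all the same. For a function bounded below on a bounded set and finitely many convex Lipschitz regularizers, this holds in every normed space, without compactness and without existence of minimizers (Theorem 3.1). Aleksandrov's theorem in the parameters gives such a development around almost every parameter. The difficulty is to reach the parameter zero using linear perturbations only.

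Our second result shows that density is all one can have in general. In every infinite dimensional Banach space there are convex data for which the remainder in (1.1) is as large as any prescribed $o(\epsilon)$ at almost every $y$, for all nondegenerate Gaussian measures simultaneously (Theorem 5.1). The dense set of the first result can thus be both Gaussian null and meager. To our knowledge both results are new.

The first proof borrows from Preiss [16] the idea that a nearly extremal derivative forces differentiability; see [11] for its variational form. We combine it with Hopf's barrier [9, Lemma 3.4] and with a quantity related to the Lasry-Lions regularization [10]. Exponential auxiliary functions also occur in [19]. The second proof adapts a device of Matoušek and Matoušková [13], who attach a new direction to each point of a large set and estimate volumes on subspaces of a fixed dimension. They obtain a convex function on $\ell_2$ which is Fréchet differentiable only on a Gaussian null set. That property gives no lower bound in (1.1) for a specified $g$, and our $f^*$ is in fact Fréchet differentiable almost everywhere.

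Section 2 collects the tools. The density theorem is proved in Section 3 and transferred to the setting of [14] in Section 4. Section 5 contains the examples. The saddle value developments of [14] are not treated here.

## 2. Notations and preliminaries

All spaces are real. The topological dual of $X$ is $X^*$, and $f^*(y)=\sup_x\{\langle y,x\rangle-f(x)\}$. In $\mathbb R^m$ we write $h\cdot k$ for the scalar product, $|h|$ for the Euclidean norm and $|h|_1=\sum|h_i|$. We put $\mathbf 1=(1,\dots,1)$ and $\underline s=\min_is_i$. Matrices carry the operator norm.

A function is *weakly inf-compact* if its sublevel sets are weakly compact. It has a *strong minimum* at $x$ if $x$ is a minimizer to which every minimizing sequence converges in norm.

**Definition 2.1.** A Radon Gaussian measure on the dual $X^*$ of a Banach space, centered or not, is *nondegenerate* if $\langle\cdot,x\rangle$ has positive variance for every $x\in X\setminus\{0\}$.

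Such measures exist whenever $X$ is separable.

**Theorem 2.2** ([7]). *Let $(\mathcal M,d)$ be a complete metric space, $J:\mathcal M\to[0,+\infty[$ a continuous function and $\mathbf u_0\in\mathcal M$. There is $\mathbf u\in\mathcal M$ such that $d(\mathbf u,\mathbf u_0)\le4J(\mathbf u_0)$ and $J(\mathbf u')+\frac14d(\mathbf u',\mathbf u)\ge J(\mathbf u)$ for all $\mathbf u'\in\mathcal M$.*

**Theorem 2.3** ([1], [17, Chapter 13]). *Let $\phi$ be finite and convex on an open convex subset of $\mathbb R^n$. At almost every $y$ it is differentiable, and there is a symmetric positive semidefinite matrix $H$ such that*
$$\phi(y+k)=\phi(y)+\nabla\phi(y)\cdot k+\tfrac12Hk\cdot k+o(|k|^2),\qquad \sup_{x\in\partial\phi(y+k)}|x-\nabla\phi(y)-Hk|=o(|k|).$$

**Theorem 2.4** ([18], [15, Chapter 5]). *Let $C$ be a nonempty weakly compact convex subset of a Banach space, and let $f:C\to\mathbb R$ be lower semicontinuous and bounded below. There are continuous linear forms $y$ of arbitrarily small norm such that $f-y$ has a strong minimum on $C$.*

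**Lemma 2.5.** *Let $X$ be an infinite dimensional Banach space and let $N_1,N_2,\dots$ be nonempty finite sets. There are linearly independent vectors $b_1,\dots,b_4$, $e_{k,a}$ in $X$ and forms $e^*_{k,a}\in X^*$, for $k\ge1$ and $a\in N_k$, with the following properties. The form $e^*_{k,a}$ has norm at most $8$, equals $1$ at $e_{k,a}$ and vanishes at all the other vectors. Moreover*
$$\sum_{a\in N_k}\langle y,e_{k,a}\rangle^2\le\|y\|^2\qquad(y\in X^*,\ k\ge1).\tag{2.1}$$
*In a Hilbert space the vectors may be taken orthonormal.*

*Proof.* For a finite dimensional $E\subset X$ and $\delta>0$, Mazur's argument [12, proof of Lemma 1.a.6] gives a closed subspace $Z$ of finite codimension with $\|x\|\le(1+\delta)\|x+z\|$ for $x\in E$, $z\in Z$. By Dvoretzky's theorem [3, Chapter 12], $Z$ contains subspaces of every finite dimension which are $2$-isomorphic to Euclidean spaces.

By induction we obtain such subspaces $E_0,E_1,\dots$, of dimensions $4,\#N_1,\dots$, for which the partial sum projections on their linear span have norm at most $2$. The projection onto each $E_k$ then has norm at most $4$. Let $(b_i)$ be a basis of $E_0$, and choose a basis of $E_k$ with $\frac12|c|\le\|\sum_ac_ae_{k,a}\|\le|c|$. The upper estimate gives (2.1). The coordinate forms have norm at most $8$ and extend to $X$ by the Hahn-Banach theorem. The Hilbert case is immediate. □

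## 3. Second order developments in normed spaces

Let $X$ be a normed space, $K\subset X$ a nonempty bounded set, $f:K\to\mathbb R$ and $g=(g_1,\dots,g_m):K\to\mathbb R^m$. Consider the hypothesis

$(H)$: there is $L\ge0$ such that, for every $i$ and every $x\in K$, some $v\in X^*$ with $\|v\|\le L$ satisfies $g_i(x')\ge g_i(x)+\langle v,x'-x\rangle$ for all $x'\in K$.

For $y\in X^*$ and $t\in\mathbb R^m$ put
$$V_y(t)=\sup_{x\in K}\{\langle y,x\rangle-f(x)-t\cdot g(x)\}.$$

**Theorem 3.1.** *Assume that $K$ is bounded, $f$ is bounded below and $(H)$ holds. For every $y$ in a norm dense subset of $X^*$ there are $p\in\mathbb R^m$ and a symmetric positive semidefinite matrix $A$ such that*
$$V_y(t)=V_y(0)-p\cdot t+\tfrac12At\cdot t+o(|t|^2),\qquad t\to0\ \text{in }\mathbb R^m.\tag{3.1}$$

**Remark 3.2.** Hypothesis $(H)$ holds for convex functions on $X$ which are Lipschitz on a neighborhood of $K$. Since the $t_i$ have arbitrary signs, the theorem extends to differences of such functions: apply it to the $2m$ convex parts and restrict to the parameters $(t,-t)$.

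We prepare the proof. Let $F_{y,s}$ be the function $f-y-s\cdot g$ minus its infimum over $K$. Let $\mathcal D_i$ be the set of functions $g_i-\ell$ on $K$, where $\ell$ is continuous and affine, $\ell\le g_i$ on $K$, and the linear part of $\ell$ has norm at most $L$. These functions are bounded and nonnegative. By $(H)$, each point of $K$ is a zero of some member of $\mathcal D_i$. Set $\mathcal D=\mathcal D_1+\dots+\mathcal D_m$ and
$$\Psi_{y,s}(h)=\sup_K(h\cdot g-F_{y,s})=V_y(-s-h)-V_y(-s),\qquad
\omega_{y,s}(\sigma)=\inf_{D\in\mathcal D}\sup_K(\sigma D-F_{y,s}).$$
The function $\Psi_{y,s}$ is convex, vanishes at $0$ and is $M$-Lipschitz, where $M=\sup_K|g|$. The function $\omega_{y,s}$ measures the error made in linearizing $g$ at the approximate minimizers of $F_{y,s}$. It satisfies $0\le\omega_{y,s}(\sigma)\le M'\sigma$ for $\sigma>0$ and a constant $M'$. Since $K$ and $g$ are bounded, $\Psi_{y,s}(h)$ and $\omega_{y,s}(\sigma)$ are continuous in $(y,s)$.

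Let $\Gamma=\{s\in\mathbb R^m_+:\max_is_i\le2\underline s\}$, a closed cone with nonempty interior. Let $\mathcal A$ be the set of bounded continuous nondecreasing functions $\alpha$ on $[0,+\infty[$ with $\alpha(0)=0$, endowed with the uniform metric. Each $\alpha\in\mathcal A$ satisfies
$$\sup_{r\ge0}|\alpha(cr)-\alpha(r)|\to0\qquad(c\to1).\tag{3.2}$$

A quadruple $(y,s,A,\alpha)$, with $y\in X^*$, $s\in\Gamma$, $A$ symmetric and $\alpha\in\mathcal A$, is called *admissible* if for some $p\in\mathbb R^m$
$$\Psi_{y,s}(h)\le p\cdot h+\tfrac12Ah\cdot h+\alpha(|h|)|h|^2\qquad(h\in\mathbb R^m),\tag{3.3}$$
$$\omega_{y,s}(\sigma)\le\alpha(\sigma)\sigma^2\qquad(\sigma>\underline s/2).\tag{3.4}$$
By convexity, (3.3) implies $p=\nabla\Psi_{y,s}(0)$. Hence $|p|\le M$, $\Psi_{y,s}(h)\ge p\cdot h$, and $A$ is positive semidefinite. The bound on $p$ and the continuity in $(y,s)$ show that the set $\mathcal M$ of admissible quadruples is closed in the product of the four complete factors.

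**Lemma 3.3.** *Let $\alpha\in\mathcal A$, $\kappa\ge0$ and $s\in\Gamma\setminus\{0\}$. Suppose that (3.3) and (3.4) hold with $\alpha+\kappa$ in place of $\alpha$, and that $\Psi_{y,s}(h)\le p\cdot h+\frac12Ah\cdot h+o(|h|^2)$ as $h\to0$. Then $(y,s,A,\alpha')\in\mathcal M$ for some $\alpha'$ with $\|\alpha'-\alpha\|_\infty\le\kappa$.*

*Proof.* Let $\kappa(r)\in[0,\kappa]$ be the least constant such that both inequalities hold with $\alpha+\kappa(r)$ for $|h|\le r$ and $\underline s/2<\sigma\le r$. This function is nondecreasing. Since $\underline s>0$, it tends to $0$ with $r$. Take $\alpha'(r)=\alpha(r)+\int_1^2\kappa(cr)\,dc$. □

In the rest of this section, $o(1)$ denotes a sequence tending to $0$ as $j\to\infty$ and independent of $x$, $h$, $z$, $\zeta$ and $\sigma$.

**Lemma 3.4.** *Let $q(h)=p\cdot h+\frac12Ah\cdot h$ with $A$ symmetric, let $\alpha\in\mathcal A$ and let $\epsilon_j\to0^+$. Let $\Theta_j:\mathbb R^m\to\mathbb R$ satisfy*
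$$\Theta_j(0)\ge-o(1)\epsilon_j^2,\qquad\Theta_j(h)\le q(h)+\alpha(|h|)|h|^2+o(1)(|h|^2+\epsilon_j^2).\tag{3.5}$$
*Put $u_j(z)=\epsilon_j^{-2}(q-\Theta_j)(\epsilon_jz)$. Let $w\in C^2(\mathbb R^m)$, and assume that $u_j-w$ attains its minimum over $\{|z|\le4\}$ at a point $z_j$ with $|z_j|\le3$. Assume also that the second order Taylor polynomial $T_j$ of $w(z_j+\cdot)$ satisfies, for some $\kappa_j\ge0$,*
$$T_j(\zeta)\le\kappa_j|\zeta|^2+\begin{cases}w(z_j+\zeta),&|\zeta|\le1,\\ w(0),&|\zeta|>1.\end{cases}\tag{3.6}$$
*Set $h^j=\epsilon_jz_j$, $p'=p+Ah^j-\epsilon_j\nabla w(z_j)$ and $A'=A-\nabla^2w(z_j)$. Then for all $h$,*
$$\Theta_j(h^j+h)-\Theta_j(h^j)-p'\cdot h-\tfrac12A'h\cdot h\le\big(\alpha(|h|)+\kappa_j+o(1)\big)|h|^2.\tag{3.7}$$
*For fixed $j$, the left side is also at most $o(|h|^2)$ as $h\to0$.*

*Proof.* For $h=\epsilon_j\zeta$, the left side of (3.7) divided by $\epsilon_j^2$ equals
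$$E(\zeta)=(u_j-w)(z_j)+T_j(\zeta)-u_j(z_j+\zeta).$$
If $|\zeta|\le1$, the minimality of $z_j$ gives $E(\zeta)\le T_j(\zeta)-w(z_j+\zeta)$. This proves (3.7) in that range, as well as the last assertion.

If $|\zeta|>1$, we use $(u_j-w)(z_j)\le u_j(0)-w(0)\le o(1)-w(0)$ and $|z_j+\zeta|\le4|\zeta|$. With (3.5) and (3.6) they give
$$E(\zeta)\le(\kappa_j+o(1))|\zeta|^2+\alpha(\epsilon_j|z_j+\zeta|)\,|z_j+\zeta|^2.$$
For $|\zeta|\le\epsilon_j^{-1/2}$ the last term is at most $16\alpha(4\sqrt{\epsilon_j})|\zeta|^2$. For larger $\zeta$ we have $|z_j+\zeta|\le(1+3\sqrt{\epsilon_j})|\zeta|$, and by (3.2) that term is at most $(\alpha(\epsilon_j|\zeta|)+o(1))|\zeta|^2$. □

*Proof of Theorem 3.1.* *Step 1. Choice of an extremal quadruple.* Fix $y_0\in X^*$ and $\eta>0$. By Theorem 2.3 there is $s^0\in\Gamma\setminus\{0\}$ with $4(L+1)|s^0|_1<\eta/2$ such that $V_{y_0}$ has a second order development at $-s^0$. Lemma 3.3, with $\alpha=0$ and $\kappa$ large, yields an element $(y_0,s^0,A_0,\alpha_0)$ of $\mathcal M$.

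Choose $\Lambda>0$ with $4\operatorname{tr}A_0<\Lambda\eta/2$, and define on $\mathcal M$
$$d=\Lambda\big(\|y-y'\|+|s-s'|_1\big)+\|A-A'\|+\|\alpha-\alpha'\|_\infty,\qquad J=\operatorname{tr}A+(L+1)\Lambda|s|_1.$$
Theorem 2.2 gives $\mathbf u=(y,s,A,\alpha)\in\mathcal M$ with $\|y-y_0\|<\eta$ and
$$J(\mathbf u')-J(\mathbf u)+\tfrac14d(\mathbf u',\mathbf u)\ge0\qquad(\mathbf u'\in\mathcal M).\tag{3.8}$$
Write $F,\Psi,\omega,p$ for the objects attached to $\mathbf u$, and $q(h)=p\cdot h+\frac12Ah\cdot h$. Primed letters will refer to competitors, which depend on $j$. It suffices to prove that $s=0$ and $\Psi(h)=q(h)+o(|h|^2)$.

*Step 2. We have $s=0$.* Otherwise $\underline s>0$, and we replace part of $s\cdot g$ by an affine function. Put $c=s-\frac12\underline s\mathbf 1$, so that $c_i\ge\underline s/2$. Let $\epsilon_j=1/j$, choose $x_j\in K$ with $F(x_j)\le\epsilon_j^3$, and choose $D_i=g_i-\ell_i\in\mathcal D_i$ vanishing at $x_j$. Denote by $v_i$ the linear part of $\ell_i$. The continuous functions
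$$\Theta_j(h)=\sup_K\Big(h\cdot g-F-\sum_ic_iD_i\Big)$$
satisfy $\Theta_j\le\Psi$ and $\Theta_j(0)\ge-\epsilon_j^3$, hence (3.5).

Fix $\tau>0$ and let $w(z)=-\tau|z|^2$. Since $u_j\ge-o(1)$ on $\{|z|\le4\}$ and $u_j(0)\le o(1)$, the minimizers $z_j$ of $u_j-w$ over this ball tend to $0$. Condition (3.6) holds with $\kappa_j=0$, so Lemma 3.4 applies with $A'=A+2\tau I$. Put
$$y'=y+\sum_ic_iv_i,\qquad s'=s-c+h^j=\tfrac12\underline s\mathbf 1+h^j.$$
For large $j$ we have $s'\in\Gamma$ and $\underline{s'}\ge\underline s/3$. Moreover $\Psi'(h)=\Theta_j(h^j+h)-\Theta_j(h^j)$ and
$$F'=F+\sum_ic_iD_i-h^j\cdot g+\Theta_j(h^j)\ge F+\sum_ic_iD_i-o(1).$$
It follows that $\omega'(\sigma)\le\omega(\sigma)+o(1)$ for all $\sigma>0$. Taking $D=\sum_iD_i$, we also get $\omega'(\sigma)\le o(1)$ for $\sigma\le\underline s/2$. Hence $\omega'(\sigma)\le(\alpha(\sigma)+o(1))\sigma^2$ for $\sigma>\underline{s'}/2$.

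By Lemmas 3.4 and 3.3 there is $\mathbf u'=(y',s',A',\alpha')\in\mathcal M$ with $\|\alpha'-\alpha\|_\infty=o(1)$. For this element the left side of (3.8) is at most
$$\big(2m+\tfrac12\big)\tau-\tfrac34(L+1)\Lambda|c|_1+o(1).$$
This is negative for small $\tau$ and large $j$, a contradiction. Thus $s=0$, and (3.4) now gives $\omega(\sigma)=o(\sigma^2)$ as $\sigma\to0^+$.

*Step 3. We have $\Psi(h)=q(h)+o(|h|^2)$.* Suppose not. In view of (3.3), there are $\beta>0$, $\epsilon_j\to0^+$ and unit vectors $e_j\to e$ such that
$$\Psi(\epsilon_je_j)\le q(\epsilon_je_j)-4\beta\epsilon_j^2.\tag{3.9}$$
We shall use this defect to lower the trace of $A$ by a fixed amount.

Since $\omega(\sigma)=o(\sigma^2)$, we can let $\theta_j\to0^+$ so slowly that $\epsilon_j/\theta_j^2\to0$ and $\omega(\epsilon_j/\theta_j^2)<\epsilon_j^2$ for large $j$. Put $\sigma_j=\epsilon_j/\theta_j$. There is then $D=\sum_i(g_i-\ell_i)\in\mathcal D$, depending on $j$, with
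$$\sigma_jD\le\theta_j(F+\epsilon_j^2)\quad\text{on }K.\tag{3.10}$$
Set $\Theta_j(h)=\sup_K(h\cdot g-F+\sigma_jD)$. Then
$$\Psi(h)\le\Theta_j(h)\le(1-\theta_j)\Psi\Big(\frac h{1-\theta_j}\Big)+\theta_j\epsilon_j^2,\tag{3.11}$$
and (3.5) follows from (3.2) and (3.3).

The functions $z\mapsto\epsilon_j^{-2}(\Psi(\epsilon_jz)-\epsilon_jp\cdot z)$ are convex, nonnegative and uniformly bounded on bounded sets. They are therefore equi-Lipschitz on bounded sets. By (3.9) and (3.11) there is $\rho\in\,]0,1[$ such that $u_j\ge2\beta$ on $\{|z-e|\le\rho\}$ for large $j$. Take
$$\lambda=4m/\rho^2,\qquad w(z)=\beta\exp(-\lambda|z-e|^2).$$
On the ball $\{|z|\le4\}$, the function $u_j-w$ is

- positive where $|z-e|\le\rho$;
- at least $-\beta\exp(-4\lambda)-o(1)$ where $|z-e|\ge2$;
- at most $-\beta\exp(-\lambda)+o(1)$ at $z=0$.

For large $j$, a minimizer $z_j$ over this ball thus satisfies $\rho<|z_j-e|<2$, and so $|z_j|\le3$.

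Write $n=z_j-e$, $W=w(z_j)$ and $\gamma_j=4\lambda^2|n|^2W$. The numbers $\gamma_j$ are bounded away from zero. We have
$$T_j(\zeta)=W\big(1-2\lambda\,n\cdot\zeta-\lambda|\zeta|^2\big)+2\lambda^2W(n\cdot\zeta)^2.$$
The second term is at most $\frac12\gamma_j|\zeta|^2$. The first is at most $w(z_j+\zeta)$, because $1+r\le\exp r$. For $|\zeta|>1$ the first term is also at most $W(1+2\lambda|n|)|\zeta|^2\le\frac14\gamma_j|\zeta|^2$, because $\lambda|n|\ge4$. So (3.6) holds with $\kappa_j=\frac34\gamma_j$.

Furthermore $\nabla^2w(z_j)=4\lambda^2Wnn^{\mathsf T}-2\lambda WI$ and $2\lambda W\le\gamma_j/(8m)$. The matrix $A'$ of Lemma 3.4 therefore satisfies
$$\|A'-A\|\le\gamma_j,\qquad\operatorname{tr}A'\le\operatorname{tr}A-\tfrac78\gamma_j.\tag{3.12}$$

Let $v_i$ be the linear part of $\ell_i$, and put
$$y'=y-\sigma_j\sum_iv_i,\qquad s'=\sigma_j\mathbf 1+h^j.$$
Then $y'\to y$ and $s'\to0$. Since $|h^j|\le3\theta_j\sigma_j$, we have $s'\in\Gamma$ and $\underline{s'}\ge\sigma_j/2$ for large $j$. Also
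$$F'=F-\sigma_jD-h^j\cdot g+\Theta_j(h^j),\qquad\Psi'(h)=\Theta_j(h^j+h)-\Theta_j(h^j).$$

It remains to estimate $\omega'$. With $C_0=\frac12\|A\|+\|\alpha\|_\infty$, inequality (3.3) gives
$$h^j\cdot g\le\theta_j\big(F+\Psi(h^j/\theta_j)\big)\le\theta_jF+p\cdot h^j+9C_0\theta_j\sigma_j^2.$$
Together with (3.10) and $\Theta_j(h^j)\ge\Psi(h^j)\ge p\cdot h^j$, this yields $F'\ge(1-2\theta_j)F-o(1)\sigma_j^2$. For $\sigma\ge\sigma_j/4$ we deduce, by (3.4) and (3.2),
$$\omega'(\sigma)\le(1-2\theta_j)\,\omega\Big(\frac\sigma{1-2\theta_j}\Big)+o(1)\sigma_j^2\le(\alpha(\sigma)+o(1))\sigma^2.$$

Lemmas 3.4 and 3.3 now provide $\mathbf u'=(y',s',A',\alpha')\in\mathcal M$ with $\|\alpha'-\alpha\|_\infty\le\frac34\gamma_j+o(1)$. By (3.12), the left side of (3.8) is at most
$$-\tfrac78\gamma_j+\tfrac14\cdot\tfrac74\gamma_j+o(1)=-\tfrac7{16}\gamma_j+o(1),$$
which is negative for large $j$. This contradiction ends Step 3. Since $V_y(t)=V_y(0)+\Psi(-t)$, we obtain (3.1). □

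## 4. Application to the Legendre-Fenchel transform

We return to the setting of [14, Theorem 6.1], where the domain may be unbounded and the regularizers are only continuous.

**Theorem 4.1.** *Let $X$ be a Hausdorff locally convex space, $f:X\to\mathbb R\cup\{+\infty\}$ a proper convex function, and $g_1,\dots,g_m:X\to\mathbb R$ convex continuous functions. Assume that $f-y_0$ is weakly inf-compact for some $y_0\in X^*$. There is an equicontinuous set $E\subset X^*$ such that, for every $\eta>0$, some $y\in y_0+\eta E$ satisfies*
$$\Big(f+\sum_it_ig_i\Big)^*(y)=f^*(y)-p\cdot t+\tfrac12At\cdot t+o(|t|^2),\qquad t\to0\ \text{in }\mathbb R^m_+,\tag{4.1}$$
*with $p\in\mathbb R^m$ and $A$ symmetric positive semidefinite. In particular, with $p_2=0$ if $m=1$,*
$$(f+\epsilon g_1+\dots+\epsilon^mg_m)^*(y)=f^*(y)-\epsilon p_1+\epsilon^2\big(\tfrac12A_{11}-p_2\big)+o(\epsilon^2),\qquad\epsilon\to0^+.$$

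*Proof.* We may assume $y_0=0$. Choose a continuous seminorm $\nu$ such that all $g_i$ are bounded above on $\{\nu<1\}$. The $g_i$ are then locally Lipschitz for $\nu$, and they factor through the normed space $X/\ker\nu$. Replace $f$ by its minimum over each coset. The new sublevel sets are the images of the old ones, so they are convex and weakly compact. The conjugates in (4.1) are unchanged at $\nu$-continuous forms. We may therefore assume that $X$ is normed, and take for $E$ the dual unit ball.

Let $x_0$ minimize $f$. The weakly compact convex set $C=\{f\le f(x_0)+2\}$ lies in a ball of center $x_0$ and some radius $r_0>0$. Outside $C$, convexity gives $\|x-x_0\|\le\frac{r_0}2(f(x)-f(x_0))$. Hence $(f-y)(x)>(f-y)(x_0)+1$ for $x\notin C$ and $\|y\|\le1/r_0$. Theorem 2.4, applied in the completion of $X$, thus gives an arbitrarily small $y_1$ such that $f-y_1$ has a strong minimum over $X$ at some $x_1$.

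Choose $r,L>0$ such that the $g_i$ are $L$-Lipschitz on the ball of center $x_1$ and radius $2r$. Then $(H)$ holds on $K=\{x\in\operatorname{Dom}f:\|x-x_1\|\le r\}$. By convexity and the strong minimum property, there is $c>0$ with
$$(f-y_1)(x)\ge(f-y_1)(x_1)+c\|x-x_1\|\qquad(\|x-x_1\|\ge r).$$
Also $g_i(x)\ge g_i(x_1)-L\|x-x_1\|$ for all $x$. If $\|y-y_1\|<c/2$, $t\in\mathbb R^m_+$ and $L|t|_1<c/2$, the supremum defining $(f+\sum t_ig_i)^*(y)$ can therefore be restricted to $K$. Theorem 3.1 gives (4.1) at points $y$ arbitrarily close to $y_1$. □

In finite dimension more is true, by classical tools. We include the argument for comparison with Theorem 5.1.

**Proposition 4.2.** *Let $f$ be proper, convex and lower semicontinuous on $\mathbb R^n$, and let the $g_i$ be finite and convex. Then (4.1) holds at almost every interior point $y$ of $\operatorname{Dom}f^*$.*

*Proof.* Let $x(\cdot)$ be a selection of $\partial f^*$ and put $G_i=g_i\circ x(\cdot)$. At a point $y$ given by Theorem 2.3 for $f^*$, we have $|G_i(y+k)-G_i(y)|\le L|Hk|+o(|k|)$ for some $L$. By Stepanov's theorem [8, 3.1.9], a function is differentiable at almost every point where it is pointwise Lipschitz. So we may assume that each $G_i$ is differentiable at $y$. Its gradient is orthogonal to $\ker H$, hence equals $Hv_i$ for some $v_i$.

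Put $v=\sum t_iv_i$. For $x\in\partial f^*(y+k)$ we have $y\cdot x-f(x)=f^*(y+k)-k\cdot x$, and consequently
$$y\cdot x-f(x)-t\cdot g(x)=f^*(y)-t\cdot g(x(y))-\tfrac12Hk\cdot k-Hv\cdot k+o(|k|^2+|t|^2).$$
The quadratic part is at most $\frac12Hv\cdot v$, with equality for $k=-v$. For small $t\in\mathbb R^m_+$, the supremum over all $x$ is attained in a fixed bounded set. By the sum rule for subdifferentials, it is attained at a point of $\partial f^*(y+k)$ with $k=O(|t|)$. This gives (4.1) with $A_{il}=Hv_i\cdot v_l$. □

## 5. Optimality of the developments

We first show that Proposition 4.2 has no counterpart in infinite dimension. The remainder $R$ is defined in (1.1).

**Theorem 5.1.** *Let $X$ be an infinite dimensional Banach space, and let $\varphi$ be a positive function with $\varphi(\epsilon)\to0$ as $\epsilon\to0^+$. There are a proper convex lower semicontinuous function $f$ with norm compact domain and a continuous seminorm $g$ on $X$ such that:*

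*(i) for every nondegenerate Gaussian measure $\mu$ on $X^*$ and $\mu$-almost every $y$,*
$$R(\epsilon,y)\ge\epsilon\,\varphi(\epsilon)\quad\text{for all sufficiently small }\epsilon>0;$$

*(ii) for every $y$ in a residual subset of $X^*$, this inequality holds along a sequence $\epsilon\to0^+$.*

*If $X$ is a Hilbert space, the same conclusions hold with $g=\frac12\|\cdot\|^2$ and a suitable $f$ of the same kind.*

*Proof.* *Step 1. Construction.* Put $r_k=2^{-k}$ and $c_k=\frac12r_k^4$. Choose $\epsilon_k\downarrow0$ with $\varphi\le c_{k+1}/2$ on $]0,\epsilon_k]$, and then $\eta_k\in\,]0,1]$ with $4r_k^2\eta_k\le c_k\epsilon_k$. Let $N_k$ be a finite subset of the ball $\{|a|\le k\}$ of $\mathbb R^4$ such that every point of this ball is within $\sqrt{r_k\eta_k}$ of $N_k$.

Take the system of Lemma 2.5, orthonormal in the Hilbert case. Write $Ta=\sum_{i=1}^4a_ib_i$, and let $P=T^*:X^*\to\mathbb R^4$, which is onto. Define
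$$\psi_k(y)=\max_{a\in N_k}\Big\{a\cdot Py-\tfrac12|a|^2+r_k\big(\langle y,e_{k,a}\rangle+\eta_k\big)^+\Big\},\qquad\phi=\sum_{k\ge1}r_k\psi_k.\tag{5.1}$$
Each $\psi_k$ is the maximum of finitely many affine functions indexed by $(a,\iota)\in N_k\times\{0,1\}$. Their slopes $Ta+\iota r_ke_{k,a}\in X$ are distinct and have norm at most $k\|T\|+1$. If $C_k$ is the convex hull of these slopes, the set $C=\sum_kr_kC_k$ is convex and compact.

The function $\phi$ is a supremum of weak\* continuous affine functions, and it differs from the support function of $C$ by a bounded function. Hence $\phi=f^*$ for a proper convex lower semicontinuous $f$ on $X$ with $\operatorname{Dom}f=C$. Finally let
$$g(x)=\sum_{k\ge1}r_k\max_{a\in N_k}|\langle e^*_{k,a},x\rangle|,$$
or $g=\frac12\|\cdot\|^2$ in the Hilbert case.

*Step 2. Lower bound for the remainder.* Let $\Sigma$ be the countable union of the hyperplanes on which two affine pieces of the same $\psi_k$ agree. Let $Z_k$ be the closed set of those $y$ for which some maximizing index $a$ in the definition of $\psi_k(y)$ satisfies $|\langle y,e_{k,a}\rangle|\ge\eta_k$.

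If $y\notin\Sigma$, each $\psi_k$ has a single active piece $(a_k,\iota_k)$ near $y$. The Lipschitz constants of the tails of the series tend to $0$, so $\phi$ is Fréchet differentiable at $y$. Thus $S(y)$ consists of the single point
$$x_y=\sum_kr_k\big(Ta_k+\iota_kr_ke_{k,a_k}\big).$$
Suppose in addition that $y\notin Z_k$. Then $0<\langle y,e_{k,a_k}\rangle+\eta_k<2\eta_k$, so $\iota_k=1$. Changing this $\iota_k$ to $0$ in the sum of the active pieces produces an affine minorant of $\phi$ with slope $x'=x_y-r_k^2e_{k,a_k}$. Its value at $y$ is at least $\phi(y)-2r_k^2\eta_k$. Therefore
$$\langle y,x'\rangle-f(x')\ge f^*(y)-2r_k^2\eta_k.$$
The difference $g(x_y)-g(x')$ equals $r_k^3$ for the seminorm and $\frac12r_k^4$ for $\frac12\|\cdot\|^2$. In both cases $R(\epsilon,y)\ge\epsilon c_k-2r_k^2\eta_k$. For $k\ge2$ we conclude that
$$R(\epsilon,y)\ge\tfrac12c_k\epsilon\ge\epsilon\varphi(\epsilon)\qquad\big(y\notin\Sigma\cup Z_k,\ \ \epsilon_k\le\epsilon\le\epsilon_{k-1}\big).\tag{5.2}$$

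*Step 3. Size of the sets $Z_k$.* Consider any affine map $y(\xi)=u_0+\sum_{i=1}^4\xi_iu_i$ from $\mathbb R^4$ to $X^*$ with $Py(\xi)=\xi$. Fix $\rho>0$ and $k\ge\rho$, and put $m_a=\max_{|\xi|\le\rho}|\langle y(\xi),e_{k,a}\rangle|$. By (2.1) and the Cauchy-Schwarz inequality,
$$\sum_{a\in N_k}m_a^2\le B:=(1+\rho^2)\sum_{i=0}^4\|u_i\|^2.$$
Let $|\xi|\le\rho$ and $y(\xi)\in Z_k$, and let $a$ be a maximizing index as in the definition of $Z_k$. Then $\eta_k\le m_a$. Comparing $a$ in (5.1) with a point of $N_k$ nearest to $\xi$, we get
$$|\xi-a|^2\le r_k\eta_k+2r_k(m_a+\eta_k)\le5r_km_a.$$
A ball of radius $r$ in $\mathbb R^4$ has volume at most $5r^4$. Hence
$$\operatorname{vol}\{|\xi|\le\rho:\ y(\xi)\in Z_k\}\le125\,r_k^2\sum_am_a^2\le125\,B\,4^{-k}.$$
This bound does not involve $\eta_k$, which is why any rate $\varphi$ can be reached. By the Borel-Cantelli lemma, the Borel set $Z=\limsup_kZ_k$ satisfies
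$$y(\xi)\notin Z\quad\text{for almost every }\xi\in\mathbb R^4.\tag{5.3}$$

*Step 4. Conclusion.* Let $Y$ have a nondegenerate Gaussian law $\mu$. Then $\xi=PY$ is a nondegenerate Gaussian vector in $\mathbb R^4$. The linear map $U=\operatorname{Cov}(Y,\xi)\operatorname{Cov}(\xi)^{-1}$ from $\mathbb R^4$ to $X^*$ satisfies $PU=I$, and $Y-U\xi$ is independent of $\xi$. Conditioning on $Y-U\xi$ and using (5.3), we obtain $\mu(Z)=0$. Nondegeneracy also gives $\mu(\Sigma)=0$. A point outside $\Sigma\cup Z$ belongs to finitely many $Z_k$ only, so (5.2) proves (i).

Every point of $X^*$ lies in the range of a map $y(\cdot)$ as in Step 3, so the complement of $Z$ is dense. The open sets $\bigcup_{k\ge n}(X^*\setminus Z_k)$ contain this complement and are therefore dense. Since $\Sigma$ is meager, a residual set of points avoids $\Sigma$ and infinitely many $Z_k$. Now (5.2) proves (ii). □

**Remark 5.2.** Take $\varphi(\epsilon)=\sqrt\epsilon$. The data of Theorem 5.1 satisfy the hypotheses of Theorems 3.1 and 4.1. By (1.1), a second order development at $y$ implies $R(\epsilon,y)=O(\epsilon^2)$. The set of $y$ admitting such a development is therefore dense, meager, and null for every nondegenerate Gaussian measure.

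The regularized solutions are slow as well. If $x_\epsilon$ minimizes $f-y+\epsilon g$ and $L$ is a Lipschitz constant of $g$ on $C$, then $R(\epsilon,y)\le\epsilon L\|x_\epsilon-x_y\|$. For any prescribed $\varphi$ and almost every $y$, the example thus gives $\|x_\epsilon-x_y\|\ge\varphi(\epsilon)/L$ for all small $\epsilon$.

Finally, a classical lacunary series shows that the remainder in (4.1) may admit no improvement at any point. The choice $\varphi(\epsilon)=\epsilon$ below excludes a third order development.

**Proposition 5.3.** *Let $X=\mathbb R$, $g(x)=x$, and let $\varphi$ be as in Theorem 5.1. There is a strongly convex function $f\in C^2(\mathbb R)$ such that, for every $y\in\mathbb R$ and every polynomial $Q$ of degree at most two,*
$$\limsup_{\epsilon\to0^+}\frac{|(f+\epsilon g)^*(y)-Q(\epsilon)|}{\epsilon^2\varphi(\epsilon)}=+\infty.$$

*Proof.* Let $\lambda_0=1$. Choose $\lambda_k$ so that $\lambda_k/\lambda_{k-1}$ is an even integer at least $5\cdot4^k$, and $\varphi\le8^{-k}$ on $]0,4\pi/\lambda_k]$. Put
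$$\phi(y)=\tfrac12y^2+\sum_{k\ge1}4^{-k}\lambda_k^{-2}\cos\lambda_ky,\qquad f=\phi^*.$$
Then $\phi\in C^2$ and $\frac23\le\phi''\le\frac43$. So $f$ is strongly convex and of class $C^2$, and $(f+\epsilon g)^*(y)=\phi(y-\epsilon)$.

Let $h=\pi/\lambda_k$, and let $\Delta_k$ be the third difference of $\phi$ at the four multiples of $h$ in $[y-4h,y[$. The quadratic term and the terms of index greater than $k$ contribute zero. The $k$-th term contributes $\pm8\cdot4^{-k}\lambda_k^{-2}$. The earlier terms contribute at most $h^3\lambda_{k-1}\le7\cdot4^{-k}\lambda_k^{-2}$ in absolute value. Hence $|\Delta_k|\ge4^{-k}\lambda_k^{-2}$. Third differences annihilate $Q$, so a finite upper limit would give $\Delta_k=O(8^{-k}\lambda_k^{-2})$, which is impossible. □
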